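# Causal Imitation with Correlated Confounders: a Lower Bound and a Policy that Nearly Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial identification can certify, from confounded demonstrations, that an imitator will match an expert. Ruan, Zhang, Di and Bareinboim (2024) give such certificates for Markov Decision Processes whose confounders are redrawn independently at every step. We ask what remains when the confounders are only stationary and exogenous, while the demonstrations are still exactly Markov and can start in every state. Suppose that there are $n$ states, the expert departs from its usual action with probability at most $\varepsilon$, and the effective horizon is at least $16/\varepsilon$. With confounded transitions and unconfounded rewards, the worst-case normalized imitation gap is governed by

$$\Psi(n,\varepsilon)=\min_{k\ge1}\,(n\varepsilon^k)^{1/(2^{k+1}-2)}=\min\{(n\varepsilon)^{1/2},\,(n\varepsilon^2)^{1/6},\,(n\varepsilon^3)^{1/14},\dots\}.$$

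For $n\ge4$ and small $\varepsilon$, we construct a two-action instance that passes the certificate, yet on which every history-dependent policy falls $\Omega(\Psi)$ short of the expert. Conversely, a policy that tries rare actions on a random schedule has gap $O(\Psi\sqrt{\log(n/\varepsilon)})$, provided the mixing time and the numbers of actions and reward hypotheses are bounded. Markov policies cannot guarantee a gap below order $\min\{1,\sqrt{n\varepsilon}\}$. They therefore break down at about $1/\varepsilon$ states, whereas general policies break down at $(1/\varepsilon)^{(1+o(1))\log_2\log(1/\varepsilon)}$ states.

## 1 Introduction

An apprentice who watches an experienced driver sees mostly routine behavior, with an occasional maneuver whose cause is invisible. Copying the routine is easy. The difficulty is to know the cost of missing the maneuvers, since the demonstrations never show one being missed. Causal imitation learning studies this problem by treating the invisible cause as an unobserved confounder [18, 8].

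Ruan et al. [13] analyze it in Markov Decision Processes (MDPs) using Manski's bounds [10]. They show that expert performance cannot be guaranteed when rewards and transitions are both confounded. When only one is confounded, they give a minimax program whose value $\nu^*\le0$ certifies an imitating policy, and they adapt GAIL [4] to solve it. Their model draws the confounder independently at each step. Road conditions, however, persist over time.

To see why this matters, let the state be a sign that is multiplied by a fresh random sign at each step, and let the reward increase with the state. The two possible state sequences are negatives of each other. If the expert takes a rare action every $1/\varepsilon$ steps on average, then between two such actions one sequence trails the other by about $\varepsilon^{-1/2}$. A confounder correlated with the upcoming signs can move the imitator to the worse sequence whenever it misses a rare action. The loss per step is then of order $\sqrt\varepsilon$ rather than $\varepsilon$, although the demonstrations are i.i.d.

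Memoryless confounding is also a standard assumption in robust policy evaluation [6, 2, 3]. Kausik et al. [7] show that fitted Q-evaluation can have error proportional to the horizon when confounders may depend on past states, actions and confounders. In imitation learning, correlated confounders have been handled by instrumental variables under additive noise [15, 14], and by backdoor adjustment under bounded temporal influence [16]. These positive results use additional structure to restore identification. We are not aware of earlier matching bounds on the imitation gap under stationarity and exogeneity alone.

This paper determines how far the guarantees of [13] extend to that setting. Our contributions are as follows. (1) The certificate for confounded transitions does not extend. For small $\varepsilon$ and long horizons, there are certified instances on which all policies lose $\Omega(\Psi)$, and others on which all Markov policies lose $\Omega(\min\{1,\sqrt{n\varepsilon}\})$. (2) The certificate for confounded rewards does extend, as long as the transition noise remains i.i.d. (3) A policy with memory matches the first lower bound up to a logarithmic factor, and always playing the usual action matches the second. Table 1 summarizes the rates and their conditions. Proofs are in Appendices A and B.

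| Confounder | Markov policies | All policies |
|---|---|---|
| Independent over time, as in [13] | $O(\varepsilon)$ | $O(\varepsilon)$ |
| Stationary (Thms. 1 and 3) | $\tilde\Theta(\min\{1,\sqrt{n\varepsilon}\})$ | $\tilde\Theta(\Psi(n,\varepsilon))$ |

Table 1: Worst-case gap with confounded transitions and unconfounded rewards, for $n\ge4$, small $\varepsilon$ and horizon at least $16/\varepsilon$. The mixing time and the numbers of actions and reward hypotheses are bounded. $\tilde\Theta$ hides a factor $\sqrt{\log(n/\varepsilon)}$.

### 1.1 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. The state space $\mathcal S$ has at most $n$ elements and the action space $\mathcal X$ has $K\ge2$. Rewards $Y_t$ lie in $[0,1]$, and the return is $R_1=\sum_{t\ge1}\gamma^{t-1}Y_t$ with $\gamma<1$.

A *policy* chooses $X_t$ from $(S_1,X_1,\dots,S_t)$ and private randomness. It sees neither the rewards nor the action the expert would have taken. It is *Markov* if it samples $X_t$ from a distribution $\pi_t(\cdot\mid S_t)$. This includes the stationary policies of [13]. A sequence $(U_t)$ is *1-dependent* if $(U_u)_{u<t}$ and $(U_u)_{u>t}$ are independent for every $t$.

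## 2 Challenges of Correlated Confounding

We keep the structural equations of [13] and relax the law of the noise.

**Definition 1** (Stationary Model). A stationary model consists of functions $f_X,f_S$ and a strictly stationary process $(U_t)_{t\in\mathbb Z}$ independent of $S_1$. The expert plays $X_t=f_X(S_t,U_t)$. Under any policy, $S_{t+1}=f_S(S_t,X_t,U_t)$.

**Definition 2** (Compatibility). A demonstration law consists of a positive initial distribution $P(s_1)$ and a kernel $P(x,s'\mid s)$. A model is compatible with it if the expert's trajectory has law $P(s_1)\prod_tP(x_t,s_{t+1}\mid s_t)$.

The *natural trajectory from $(t,s)$* is obtained by setting $S_t=s$ and letting the expert act from then on. In a compatible model, it is a Markov chain with kernel $P$ started at $s$. For $t=1$ this follows by conditioning on $S_1=s$, and for other $t$ it follows by stationarity. Different natural trajectories may be dependent.

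**Imitation Learning.** Except in Sec. 3.1, rewards are unconfounded: $Y_t=r(S_t,X_t)$, where $r$ lies in the convex hull $\mathscr R$ of $m$ known functions $r_1,\dots,r_m$ with values in $[0,1]$. The imitator knows $P$ and $\mathscr R$. Its *gap* in a model is

$$\Delta(\pi)=(1-\gamma)\big(\mathbb E[R_1]-\mathbb E_\pi[R_1]\big).$$

Two parameters describe the demonstrations. First, each state has a *usual action* $x^*(s)$ with $P(x^*(s)\mid s)\ge1-\varepsilon$, where $0<\varepsilon\le1/2$. All other actions are *rare*. Second, $\tau\ge1$ is a mixing time: the expert's $\tau$-step state distributions from any two states are within $1/2$ in total variation.

With i.i.d. noise, playing $x^*$ has gap at most $(1+2\tau)\varepsilon$. Indeed, it disagrees with the expert with probability at most $\varepsilon$ per step, and the expert's value function has range at most $2\tau$. This argument requires the state reached after a disagreement to be independent of the future noise.

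### 2.1 Limits of Imitation with Non-Identifiable Transition

Our lower bounds use one family of demonstration laws. Let $N=\lfloor n/2\rfloor$. A state $(b,i)\in\{-1,1\}\times[N]$ consists of a *bit* and a *label*. Under $P_{n,\varepsilon}$, the states are i.i.d. uniform, and the actions are i.i.d. Bernoulli$(\varepsilon)$ and independent of the states. The reward is known:

$$r((b,i),x)=\tfrac{3+b}{4}\,\mathbb 1\{x=0\}.\tag{1}$$

Thus $K=2$ and $\tau=m=1$. Write $\Psi=\Psi(n,\varepsilon)$ for the quantity in the abstract, and put $\Psi_1=\min\{1,\sqrt{n\varepsilon}\}$.

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for the reward (1), whenever $n\ge4$, $\varepsilon\le\varepsilon_0$ and $1-\gamma\le\varepsilon/16$.*

*(a) In some stationary model compatible with $P_{n,\varepsilon}$, every policy has gap at least $c\Psi$.*

*(b) In some stationary model compatible with $P_{n,\varepsilon}$, every Markov policy has gap at least $c\Psi_1$.*

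*(c) Both statements hold with 1-dependent noise if the bounds are replaced by $c\Psi^3-\varepsilon$ and $c\Psi_1^3-\varepsilon$.*

The model is fixed before the policy, so the bounds apply even to an imitator that knows the model.

**Example 1** (A Certified Instance). Theorem 3 of [13] certifies a policy if it matches the expert for every transition kernel within Manski's bounds. For $P_{n,\varepsilon}$ and action $0$, these bounds leave a mass $\varepsilon$ undetermined, so the next bit has mean at least $-\varepsilon$. Always playing $0$ therefore earns at least $(3-\varepsilon)/4$ per step under each such kernel. The expert earns $3(1-\varepsilon)/4$. Hence $\nu^*<0$, and the certificate promises an improvement of at least $\varepsilon/2$ per step. Yet for $n=\lceil1/\varepsilon\rceil$ and small $\varepsilon$, Thm. 1(c) gives a model with the same data, and only one step of dependence, in which every Markov policy loses a constant.

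The model in part (a) places a sequence of locks behind the example of Sec. 1. Any disagreement sends the imitator to the worse bit sequence and to the first lock. It opens a lock by playing the rare action at exactly the step when the expert would. The first lock offers this chance about once every $L$ steps, which costs the imitator about $L^{-1/2}$ per step.

A guess succeeds with probability about $1/L$, and detecting its success from the bits takes about $L$ steps. Passing the first lock and noticing it thus takes about $L^2$ steps. The second lock can therefore be much slower, offering its chance once every $L^2$ steps, and the third once every $L^4$ steps. Hiding $k$ locks inside i.i.d. demonstrations requires about $\prod_{j<k}(\varepsilon L^{2^j})^{-1}$ states. Equating this with $n$ gives the $k$-th term of $\Psi$.

## 3 Robust Imitation under Stationary Confounding

We now turn to guarantees, following the two cases of [13].

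### 3.1 Imitation with Confounded Reward

In this subsection only, $Y_t=f_Y(S_t,X_t,U_t)$, and the demonstrations satisfy $\mathbb E[Y_t\mid S_t=s,X_t=x]=\tilde{\mathcal R}(s,x)$ for all $t$. Let $\rho_\pi$ be the discounted state occupancy measure of $\pi$ under the nominal transitions $P(s'\mid s,x)$.

**Theorem 2.** *Consider a compatible stationary model with $P(x\mid s)>0$ and $U_t=(U'_t,U''_t)$. Suppose that $f_X,f_Y$ use only $U'_t$, that $f_S$ uses only $U''_t$, and that $U''$ is i.i.d. and independent of $U'$. Then every stationary policy satisfies*

$$\mathbb E_\pi[R_1]\ge\sum_{s,x}\tilde{\mathcal R}(s,x)P(x\mid s)\pi(x\mid s)\rho_\pi(s).$$

This is the inequality behind Theorem 2 of [13]. That certificate therefore tolerates arbitrary stationary dependence in the confounder $U'$.

### 3.2 Imitation with Confounded Transition

The lock construction suggests a defense. The imitator guesses when the expert's next few rare actions will occur, and follows the guess until its trajectory looks worse than the demonstrations. It then guesses again.

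Let $\bar r_l$ be the expert's stationary mean of $r_l$. Set

$$\Lambda=\Psi^{-2},\qquad L=\Big\lfloor\frac{\Lambda}{2K}\Big\rfloor,\qquad d_j=\frac{(2KL)^{2^{j-1}}}{2K},\qquad\theta=\sqrt{\frac{\tau\log(nm\Lambda)}{L}},\qquad h=3\tau+2\theta L.$$

If $L=0$, the imitator simply plays $x^*$.

**Algorithm 1: Imitation with Random Probes.** Repeat the following *attempt* forever.

1. Draw $J\ge0$ with $\Pr(J=j)=2^{-j-1}$.
2. For $i=1,\dots,J$, independently draw $(g_i,x_i)$ uniformly from $[d_i]\times\mathcal X$.
3. At step $u=1,2,\dots$ of the attempt, play $x_i$ if $u=g_i$, using the smallest such $i$. Otherwise play the usual action.
4. End the attempt after step $u$ if, for some $l$, the sum of $\bar r_l-r_l(S,X)$ over its $u$ steps exceeds $\theta u+h$.

**Theorem 3.** *Let $1-\gamma\le\varepsilon$. In every compatible stationary model and for every $r\in\mathscr R$, Alg. 1 has gap at most*

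$$126\,\Psi\sqrt{K\tau\log(nm/\varepsilon)}.$$

*The stationary policy $x^*$ satisfies the same bound with $\Psi_1$ in place of $\Psi$.*

Step 4 is a cumulative-sum alarm in the spirit of Page [11]. The proof shows that an attempt either lasts long in expectation or is likely to contain the start of a dense cluster of rare actions. Compatibility limits how often such clusters occur. Repeated squaring produces similar exponents in batched bandits [12], for a different reason.

## 4 Scaling Regimes

Fix bounds on $K,\tau,m$, and let $1-\gamma\le\varepsilon/16$. For each instance $(P,\mathscr R)$, take the best gap that a policy can guarantee over all compatible stationary models and all $r\in\mathscr R$. Let $\Delta^*$ be the supremum of this value over instances with parameters $n,\varepsilon$. Define $\Delta^*_{\rm M}$ likewise for Markov policies.

**Corollary 1.** *Let $\varepsilon\to0$ and $n=\varepsilon^{-\alpha}\ge4$.*

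*(a) If $\alpha$ stays bounded, then $\Delta^*_{\rm M}=\varepsilon^{\max\{0,(1-\alpha)/2\}+o(1)}$ and $\Delta^*=\varepsilon^{\beta(\alpha)+o(1)}$, where*

$$\beta(\alpha)=\max_{k\ge1}\frac{k-\alpha}{2^{k+1}-2}.$$

*(b) If $\alpha\le(1-\delta)\log_2\log(1/\varepsilon)$ for a fixed $\delta>0$, then $\Delta^*\to0$. If $\alpha\ge\log_2\log(1/\varepsilon)$, then $\Delta^*$ is bounded away from zero, even over 1-dependent models.*

| States $n$ | constant | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
|---|---|---|---|---|---|
| Markov policies | $\varepsilon^{1/2}$ | $\varepsilon^{1/4}$ | $1$ | $1$ | $1$ |
| All policies | $\varepsilon^{1/2}$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/6}$ | $\varepsilon^{1/14}$ | $\varepsilon^{1/30}$ |

Table 2: Worst-case gaps, up to constants and logarithmic factors.

Memory begins to improve the exponent at $n=\varepsilon^{-1/2}$. Beyond this point, no training objective over stationary policies attains the optimal rate, even though the demonstrations are Markov.

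## 5 Conclusion

The two certificates of [13] depend differently on temporal independence. The reward certificate allows any stationary confounder, while the transition certificate can fail with one step of dependence. At long horizons, and for bounded $K,\tau,m$, the best uniform replacement is a gap of order $\Psi(n,\varepsilon)$, up to a factor $\sqrt{\log(n/\varepsilon)}$.

These are worst-case results for a known demonstration law, and the hard models are tuned so that their dependence leaves no trace in the data. We have not determined the logarithmic factor, the optimal dependence on $K$ and $\tau$, or the exact exponents for 1-dependent noise.

## A Proofs of the Lower Bounds

Two facts are used in both appendices. First, let $\Delta_T$ be the expert's expected undiscounted reward over $T$ steps minus the imitator's. Then $\Delta=(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}\Delta_T$. Hence

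$$\Delta_T\ge aT+b\ \text{ for all }T\quad\Longrightarrow\quad\Delta\ge a+(1-\gamma)b,\tag{2}$$

and likewise with both inequalities reversed.

Second, the terms defining $\Psi$ are eventually below $1$ and tend to $1$. So the minimum is attained, $\Lambda=\Psi^{-2}>1$, and

$$\varepsilon^{-k}\Lambda^{-(2^k-1)}\le n\quad\text{for all }k\ge0,\text{ with equality for some }k\ge1.\tag{3}$$

### A.1 The Model

Fix $k\ge1$ and $p_1,\dots,p_k\in[\varepsilon,1/2]$. Write $p=p_1$.

**Levels.** Let $w$ be the probability vector on $[k+1]$ with $w_{j+1}=w_jp_j/\varepsilon$. It is nondecreasing, so

$$1/w_1\le(k+1)\prod_{j\le k}(p_j/\varepsilon).\tag{4}$$

Consider the following chain on *levels* $[k+1]$, which emits an action at each step.

- At level $j\le k$, with probability $p_j$ it emits $1$ and moves to $j+1$. Otherwise it emits $0$ and stays.
- At level $k+1$, with probability $\varepsilon w_1/w_{k+1}$ it emits $1$ and moves to level $1$. For each $j\le k$, with probability $(p_j-\varepsilon)w_j/w_{k+1}$ it emits $0$ and moves to $j$. With probability $1-\varepsilon$ it emits $0$ and stays.

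The last probabilities sum to one because $(p_j-\varepsilon)w_j=\varepsilon(w_{j+1}-w_j)$. If the current level has law $w$, the chain emits $1$ and arrives at $j$ with probability $\varepsilon w_j$. It emits $0$ and arrives at $j$ with probability $(1-\varepsilon)w_j$. Started from $w$, it therefore emits i.i.d. Bernoulli$(\varepsilon)$ actions. From any level, the expected time until it emits $1$ is at most $2/\varepsilon$.

**Noise.** For each $t\in\mathbb Z$, independently draw:

- a fair sign $\sigma_t$;
- a uniform point $\xi_t\in\mathbb R/\mathbb Z$;
- a variable $\omega_t$ consisting of a fair coin and, for each level $j$, an independent sample $(a_t(j),\ell_t(j))$ of the emitted action and next level.

**Labels.** Assume $w_1\ge1/N$. As in systematic sampling [9], divide the circle into half-open arcs of lengths $w_1,\dots,w_{k+1}$, and place label $i$ at $\xi_t+i/N$. Let $\phi_t(i)$ be the arc containing label $i$. Every arc contains a label; let $\psi_t(j)$ be the first label in arc $j$. Then $\phi_t(i)$ has law $w$, $\psi_t(j)$ is uniform on $[N]$, and $\phi_t(\psi_t(j))=j$.

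**Planted bits.** Call $t$ a *switch time* if $a_t(1)=1$. Consecutive switch times $t'<t''$ delimit an *interval* $(t',t'']$. On each interval, exactly two sign sequences satisfy $y_{u+1}=\sigma_uy_u$. They are negatives of each other, a simple relative of the avoidance couplings in [1]. Let $(z_u)$ be the one with negative sum, breaking ties by the coin in $\omega_{t''}$.

**Structural equations.** Put $U_t=(\xi_t,\xi_{t+1},\sigma_t,\omega_t,z_{t+1})$, a stationary process. At state $(b,i)$, with level $j=\phi_t(i)$, the expert plays $a_t(j)$, and

$$f_S((b,i),x,U_t)=\begin{cases}(\sigma_tb,\ \psi_{t+1}(\ell_t(j)))&\text{if }x=a_t(j),\\ (z_{t+1},\ \psi_{t+1}(1))&\text{otherwise.}\end{cases}$$

Sending disagreements to a bad state follows the worst-case construction of [13]. Here the choice of that state depends on future noise.

The initial level has law $w$ and is independent of $S_1$. For $t\ge2$, the bit $B_t$ and the level at time $t$ do not depend on $\xi_t$, which affects the trajectory only through the label. Under any policy, the labels are therefore i.i.d. uniform and independent of $B_1$, the initial level and $(\sigma,\omega)$. Under the expert, the bits are i.i.d. fair and the levels follow the chain above independently of them. Hence the model is compatible with $P_{n,\varepsilon}$. From now on, we count the labels as part of the imitator's private randomness.

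### A.2 Captured Steps Are Costly

The imitator is *captured* at time $t$ if it disagreed with the expert's action at some $u<t$ and no switch time lies strictly between $u$ and $t$. It is then at level $1$, with $B_t=z_t$. Otherwise it is *free*.

A *probe* is a step at which the imitator plays $1$. It *succeeds* if the expert's action is also $1$. A captured imitator becomes free only by probing at a switch time. We call this an *escape*; it leads to level $2$.

Let $\mathcal H_t$ be generated by the private randomness and $B_1,\dots,B_t$. Let $\mathcal P_t$ be generated by the private randomness, $B_1$, the initial level, and $(\sigma_u,\omega_u)_{u<t}$.

**Lemma 1.** *Under every policy, the following hold.*

*(i) Whether the imitator is captured at $t+1$ is determined by $(\mathcal P_t,\omega_t)$. The history $\mathcal H_t$ is determined by $(\mathcal P_t,z_t)$. It is determined by $\mathcal P_t$ if the imitator is free at $t$, and by $(\mathcal P_t,\omega_t)$ if $t$ is a switch time.*

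*(ii) Given $\mathcal H_t$, a probe at $t$ is an escape with probability at most $2p$.*

*(iii) $|\mathbb E[B_{t+1}\mid\mathcal H_t]|\le\sqrt{2p}$.*

*Proof.* (i) Use induction on $t$. If the imitator is captured at $t$ and $t$ is not a switch time, it remains captured whatever it plays, and $z_t=\sigma_tz_{t+1}$. Otherwise it is free at $t$, or the interval ends at $t$ and $z_t$ is determined by $(\mathcal P_t,\omega_t)$. In both of these cases, $(\mathcal P_t,\omega_t)$ determines whether it agrees with the expert. Its next bit is $\sigma_tB_t$ if it is then free, and $z_{t+1}$ if it is then captured.

(ii) Let $W$ be a sum of $\Gamma$ fair signs, where $\Pr(\Gamma=g)=p(1-p)^g$ for $g\ge0$. Conditioning on the first step shows that $\Pr(W=y)$ is proportional to $\lambda^{|y|}$, where $\lambda<1$ solves $(1-p)(\lambda+\lambda^{-1})=2$.

Let $\chi(y)$ equal $1,\frac12,0$ for $y<0$, $y=0$, $y>0$, respectively, and put $F(y)=\mathbb E\chi(y+W)$. A sequence whose sum on the current interval through time $t$ is $y$ is planted with probability $F(y)$. If $y$ denotes this sum for $z$, Bayes' rule gives

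$$\Pr(a_t(1)=1\mid\mathcal P_t,z_t)=p\chi(y)/F(y)\le2p,$$

because $F(y)\ge1/2$ for $y\le0$. Now apply (i).

(iii) Condition on $(\mathcal P_t,\omega_t)$. If the imitator is free at $t+1$, then $\mathcal H_t$ is determined and $B_{t+1}=\sigma_tB_t$ has mean zero. Otherwise condition also on $z_t$. The odds of $z_{t+1}=1$ are $F(y+1):F(y-1)$, with $y$ replaced by $0$ if $t$ is a switch time. This ratio lies in $[\lambda^2,1]$. The mean therefore has absolute value at most

$$\frac{1-\lambda^2}{1+\lambda^2}=\sqrt{1-(1-p)^2}\le\sqrt{2p}.\qquad\square$$

By (i), if the imitator is free at $t+1$, then $(\sigma_u)_{u\ge t}$ and $(\omega_u)_{u>t}$ retain their original law given the past. We use this repeatedly.

**Lemma 2.** *Let $\varepsilon\le p\le1/2400$ and $1-\gamma\le\varepsilon/16$. Suppose that*

$$\mathbb E[\text{number of free steps in }[T]]\le T/8+5/\varepsilon\quad\text{for all }T.\tag{5}$$

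*Then $\Delta\ge\sqrt p/24$.*

*Proof.* Free steps contribute zero to $\mathbb E\sum_tB_t$. Divide the captured steps into *pieces*, one for each interval that contains a captured step. Each piece continues to the end of its interval. Whether a piece begins at $t+1$ is determined by $(\mathcal P_t,\omega_t)$, so condition on these.

If $t$ is a switch time, the piece is a whole new interval and its expected bit sum is $-\mu$, where $\mu$ is the mean absolute sum on an interval. A simple random walk satisfies $\mathbb E|Z_g|=\sum_{u<g}\Pr(Z_u=0)$. Thus

$$\mu=\sum_{u\ge0}(1-p)^u\Pr(Z_u=0)=\big(1-(1-p)^2\big)^{-1/2}\in[(2p)^{-1/2},\,p^{-1}].$$

If $t$ is not a switch time, take the sequence with value $1$ at time $t$. Let $y$ be its sum through $t$ and $W'$ its sum over the piece. The expected bit sum of the piece is $-\mathbb E[W'\operatorname{sgn}(y+W')]$. This is at most zero, since $W'$ is symmetric and $\operatorname{sgn}$ is nondecreasing.

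Let $C_T$ be the expected number of captured steps before $T$, and $Q_T$ the expected number of probes in $[T]$. Being captured at $t$ is determined by $\mathcal P_t$, so the expected number of captured switch times before $T$ is $pC_T$. By Lemma 1(ii), at most $2pQ_T$ of them are escapes, in expectation. Each of the others starts a whole-interval piece. The part of the last piece beyond $T$ has expected absolute sum at most $\mathbb E|W|\le p^{-1/2}$. Hence

$$\mathbb E\sum_{t\le T}B_t\le-p\mu(C_T-2Q_T)+p^{-1/2}.$$

By (1), $Y_t\le(3+B_t)/4-X_t/2$. Since $p\mu\le1$, the terms in $Q_T$ can only lower the imitator's reward. The expert earns $3(1-\varepsilon)/4$ per step. Using $C_T\ge7T/8-6/\varepsilon$ and $p\ge\varepsilon$, we get

$$\Delta_T\ge\sqrt{p/32}\,C_T-\tfrac14p^{-1/2}-\varepsilon T\ge\sqrt{p/32}\,(7T/8-8/\varepsilon)-\varepsilon T.$$

By (2), $\Delta\ge\sqrt p/16-\varepsilon$. Finally, $\varepsilon\le p\le\sqrt p/48$. $\square$

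### A.3 No Policy Stays Free

**Lemma 3.** *Let $L\ge2$ be an integer and $\varepsilon\le p\le1/(1200L)$. Put $p_j=\frac12L^{-2^{j-1}}$ for $j\ge2$, and let $k\ge1$ be the smallest index with $p_{k+1}<\varepsilon$. Then every policy satisfies (5).*

*Proof.* **Step 1: long pauses are infrequent even on fair bits.** For a probe at time $t$, let $D_{t,j}$ be the time until the $j$-th subsequent probe, or $\infty$ if there is none. Given $\mathcal H_t$, let $q_{t,j}$ be the probability that $D_{t,j}>L$ if the policy were fed independent fair bits after $t$.

We use a change of measure at a stopping time, as in sequential testing [17]. Put $e=\mathbb E[\min(D_{t,j},L)\mid\mathcal H_t]$, under the true law. A sign with mean $\delta$ has relative entropy at most $\delta^2$ with respect to a fair sign. By Lemma 1(iii) and the chain rule, the true law of the bits stopped at $\min(D_{t,j},L)$ has relative entropy at most $2pe\le e/L$ with respect to the fair law.

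The true probability of $D_{t,j}>L$ is at most $e/L$. For any event $A$ and laws $P',Q'$, the Hellinger bound gives $(\sqrt{P'(A)}-\sqrt{Q'(A)})^2\le\mathrm{KL}(P'\Vert Q')$. Consequently $q_{t,j}\le4e/L$.

Each time lies in at most $j$ of the windows $(t,t+\min(D_{t,j},L)]$. Summing over probes gives

$$\mathbb E\sum_{\text{probes }t\le T}q_{t,j}\le\frac{4j(T+L)}{L}.\tag{6}$$

**Step 2: the length of a free period.** Divide each free period into *phases*. A phase ends at the first step when the imitator or the expert plays $1$. The imitator stays free only if both do.

A phase has expected length at most $2/\varepsilon$. Every level emits $1$ with probability at most $1/L$, so the imitator stays free after a phase with probability at most $1/L\le1/2$. From any free position, the remaining free period thus has expected length at most $4/\varepsilon$. This covers the initial period.

Now condition on the past, on an escape at $t$, and on the signs $(\sigma_u)_{u\ge t}$. While the imitator remains free, it sees the fair bits generated by these signs, so its probe times are fixed. To reach level $j\in\{2,\dots,k+1\}$, its first $j-2$ probes must succeed. This has probability at most

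$$v_j=p_2\cdots p_{j-1},\qquad v_2=1.$$

The phase beginning at level $j$ ends by the $(j-1)$-th probe. It lasts at most $L$ steps if $D_{t,j-1}\le L$ on these fair bits. In any case, its expected length is at most $2/p_j$; for $j=k+1$ this uses $p_{k+1}<\varepsilon$. After the phase beginning at level $k+1$, the imitator remains free with probability at most $1/L$.

Averaging over the signs, the free period has expected length at most

$$\sum_{j=2}^{k+1}v_j\Big(L+\frac{2q_{t,j-1}}{p_j}\Big)+\frac{4v_{k+1}}{Lp_{k+1}}.$$

Our choice of $p_j$ gives $\sum_jv_j\le2$ and $v_j/p_j=2^{3-j}L^2$. The last display is therefore at most

$$10L+2L^2\sum_{j\ge2}2^{3-j}q_{t,j-1}.$$

**Step 3: summation.** Apply Lemma 1(ii) and (6), and use $\sum_{j\ge2}(j-1)2^{3-j}=8$. The expected number of free steps in $[T]$ is at most

$$\frac4\varepsilon+2p\big(10LT+64L(T+L)\big)\le\frac4\varepsilon+148\,pL\,(T+L)\le\frac T8+\frac5\varepsilon.\qquad\square$$

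### A.4 Proof of Theorem 1

**(a)** Suppose first that $1200\lceil\Lambda\rceil\varepsilon\le1$. Apply Lemma 3 with $L=\lceil\Lambda\rceil$ and $p=1/(1200L)$. By (3) and (4),

$$\frac1{w_1}\le\frac{(k+1)2^{1-k}}{1200}\,\varepsilon^{-k}L^{-(2^k-1)}\le\frac n{600}\le N,$$

so the model is well defined.

Otherwise take $p=\varepsilon$ and $L=\lfloor1/(1200\varepsilon)\rfloor$. For small $\varepsilon$, this gives $L\ge2$, $k=1$ and $w_1=1/2\ge1/N$.

In both cases $p\ge1/(2400\Lambda)=\Psi^2/2400$. Lemmas 2 and 3 prove the claim.

**(b)** Take $k=1$ and $p=\min\{1/2400,(N-1)\varepsilon\}$. Then $p\ge\varepsilon$, $p\ge\Psi_1^2/2400$, and $w_1=(1+p/\varepsilon)^{-1}\ge1/N$.

Let $\delta_u$ be the average of $\pi_u(1\mid s)$ over all states. The label is uniform and independent of the bit, so the probability of a probe at $u$ is at most $2\delta_u$. A probe succeeds with conditional probability at most $p$ when the imitator is free. When it is captured, the proof of Lemma 1(ii) gives the bound $2p$.

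An imitator that is free at $t$ is either in its initial phase, or has remained free since its last probe, at some $u<t$, and that probe succeeded. While free, it sees independent uniform states. The second alternative thus has probability at most

$$\sum_{u<t}4p\,\delta_u\prod_{u<v<t}(1-\delta_v)\le4p.$$

The initial phase has expected length at most $2/\varepsilon$. Hence (5) holds, and Lemma 2 applies.

**(c)** Keep the parameters above, but let $(z_t)$ be i.i.d. signs with mean $-\sqrt{2p}$, independent of everything else. The noise is now 1-dependent, and the expert's trajectory is unchanged.

Define captured and free as before. A captured imitator is still at level $1$. The variables $\sigma_t,\omega_t,z_{t+1}$ are now independent of the trajectory through time $t$. So Lemma 1(ii) and (iii) hold directly, and both proofs of (5) apply unchanged.

A captured imitator disagrees with probability at least $p$. The next bit has mean $-\sqrt{2p}$ after a disagreement and mean zero otherwise. Thus $\Delta_T\ge\frac14p\sqrt{2p}\,C_T-\varepsilon T$. By (2), $\Delta\ge p^{3/2}/6-\varepsilon$. $\square$

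## B Derivations for the Imitation Guarantees

### B.1 Proof of Theorem 2

Since $S_1$, $U'_1$ and $U''_1$ are independent, the first demonstration step shows that $f_S(s,x,U''_1)$ has law $P(\cdot\mid s,x)$. It also gives

$$\mathbb Ef_Y(s,x,U'_1)\ge\mathbb E\big[f_Y(s,x,U'_1)\mathbb 1\{f_X(s,U'_1)=x\}\big]=\tilde{\mathcal R}(s,x)P(x\mid s).$$

Under $\pi$, the state-action process is independent of $U'$ and has occupancy measure $\rho_\pi(s)\pi(x\mid s)$. Each $U'_t$ has the law of $U'_1$. Summing the discounted rewards proves the inequality. $\square$

### B.2 Proof of Theorem 3

The gap is linear in $r$, so it suffices to treat each generator $r_l$. If $\Lambda<2K$, the claimed bound exceeds $1$. Assume otherwise, so that $L\ge\Lambda/(4K)$.

Choose $k$ with equality in (3). Comparing with (3) at $k-1$ gives $\Lambda^{2^{k-1}}\le1/\varepsilon$. By the definition of $d_j$,

$$d_1=L,\qquad d_j\le\Lambda^{2^{j-1}},\qquad d_k\le1/\varepsilon,\qquad\prod_{i\le j}(2Kd_i)=d_{j+1}/L.\tag{7}$$

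**Unlucky times.** Along a natural trajectory, number the steps from $1$ and let $G_u$ be the sum of $\bar r_l-r_l(S,X)$ over the first $u$ steps. Call $t$ *unlucky* if $G_u>\theta u+h$ for some $u$, some $l$, and some natural trajectory starting at time $t$.

Let $V(s)=\lim_u\mathbb E_sG_u$. The expert's $u$-step state laws from any two states are within $2^{-\lfloor u/\tau\rfloor}$ in total variation. So the limit exists and $V$ has range at most $2\tau$. The process

$$M_u=G_u+V(S_{u+1})-V(S_1)$$

is a martingale. Its increment over $\tau$ steps lies conditionally in an interval of length $3\tau$.

By Hoeffding's lemma [5], $\exp\big(\frac{8\theta}{9\tau}(M_{i\tau}-\theta i\tau)\big)$ is a supermartingale in $i$. Moreover, $G_u-\theta u\le M_{i\tau}-\theta i\tau+3\tau$ for $i=\lfloor u/\tau\rfloor$. The maximal inequality for nonnegative supermartingales and a union bound give

$$\Pr(t\text{ is unlucky})\le nm\exp\Big(-\frac{16\theta^2L}{9\tau}\Big)\le\frac1\Lambda.\tag{8}$$

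**Dense times.** Call $t$ *dense* if some natural trajectory starting at $t$ takes rare actions at steps $1=u_1<\dots<u_k$ with $u_j\le d_j$ for all $j$. By the Markov property, $k$ specified steps are all rare with probability at most $\varepsilon^k$. Hence

$$\Pr(t\text{ is dense})\le n\varepsilon^k\prod_{j=2}^kd_j\le n\varepsilon^k\Lambda^{2^k-2}=\frac1\Lambda.\tag{9}$$

Neither (8) nor (9) requires independence between natural trajectories.

**Counting attempts.** Condition on $S_1$, the entire noise sequence, and the draws of all previous attempts. Suppose the next attempt begins at $(t,s)$ with $t\le T$. Let $u_1<u_2<\cdots$ be the rare steps of the natural trajectory from $(t,s)$, with missing ones set to $\infty$. The attempt's own draws are independent of all this. There are three types.

*Type 1: $t$ is unlucky.* By (8), the expected number of these attempts is at most $T/\Lambda$.

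*Type 2: $t$ is not unlucky, and $u_j\le d_j$ for all $j\le k$.* With probability $1/2$ we have $J=0$. The imitator then follows the natural trajectory, without an alarm, until it reaches step $u_1$. This step occurs at a dense time in $[T+L]$. Attempts occupy disjoint sets of times. By (9), the expected number of these attempts is at most $2(T+L)/\Lambda$.

*Type 3: all other attempts.* Let $j\in\{0,\dots,k-1\}$ be the smallest index with $u_{j+1}>d_{j+1}$. By (7), the probability that $J=j$ and the schedule gives exactly the first $j$ rare steps and actions is

$$2^{-j-1}\prod_{i\le j}(Kd_i)^{-1}=\frac{L}{2d_{j+1}}.$$

On that event, the imitator follows the natural trajectory for at least $d_{j+1}$ steps without an alarm. The attempt's length, truncated at $d_k$, therefore has conditional mean at least $L/2$. The truncated lengths of all attempts begun by time $T$ sum to at most $T+d_k$. So the expected number of these attempts is at most $2(T+d_k)/L$.

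Altogether, the expected number of attempts begun by time $T$ is at most $5(T+1/\varepsilon)/L$.

**The gap.** By the stopping rule, the first $u$ steps of any attempt earn at least $u\bar r_l-\theta u-h-1$. The expert's expected reward over $T$ steps is at most $T\bar r_l+2\tau$. Thus

$$\Delta_T\le\theta T+\frac{5(h+1)(T+1/\varepsilon)}L+2\tau.$$

Use (2), the bound $1-\gamma\le\varepsilon\le1/L$, and $h+1\le4\tau+2\theta L$. This gives $\Delta\le21\theta+42\tau/L$.

If $\theta\le1$, then $\tau/L\le\theta^2\le\theta$, so $\Delta\le63\theta$. If $\theta>1$, the same bound is trivial. Finally, $L\ge\Lambda/(4K)$ and $\Lambda\le1/\varepsilon$ imply $\theta\le2\Psi\sqrt{K\tau\log(nm/\varepsilon)}$. This proves the first claim.

For the second claim, repeat the argument with $k=1$, $\Lambda=1/(n\varepsilon)$ and $J$ always zero. When $k=1$, the counting uses only $\Pr(J=0)\ge1/2$. The resulting policy always plays $x^*$, and the attempts serve only the analysis. $\square$

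### B.3 Proof of Corollary 1

We have $\Psi=\varepsilon^{\beta(\alpha)}$, so (a) follows from Thms. 1 and 3.

For (b), taking $k=\lceil\alpha\rceil+1$ gives $\beta(\alpha)\ge2^{-\alpha-3}$. If $\alpha\le(1-\delta)\log_2\log(1/\varepsilon)$, then $\log(1/\Psi)\ge(\log(1/\varepsilon))^\delta/8$. This dominates $\log\log(n/\varepsilon)$, so the bound of Thm. 3 tends to zero.

Conversely, $2^{k+1}-2\ge2^k$ and $y2^{-y}\le1$ give $\beta(\alpha)\le2^{-\alpha}$. If $\alpha\ge\log_2\log(1/\varepsilon)$, then $\Psi\ge e^{-1}$, and Thm. 1(c) gives a gap bounded away from zero. $\square$
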